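# Implicit time stepping for constrained minimization: how small must the tolerance be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Schropp proposed to solve constrained minimization problems by introducing squared slack variables and integrating a differential algebraic equation implicitly under local error control. We establish limits of this approach for generic linear programs over a simple polytope dilated by a large factor $L$. We treat the index 2 formulation, a class of stiffly accurate Runge–Kutta methods, and doubling–halving step size rules with a small absolute tolerance $\tau$. If two edges of the polytope meet at an obtuse angle and large steps are permitted, then on an open set of data a successful run needs $\tau\le e^{-\Omega(L)}$ and $e^{\Omega(L)}$ steps. An SQP-method with constant step length needs $O(L)$ steps. For the implicit Euler method we determine the critical exponent of the tolerance. For fixed small $\tau$ and $L\to\infty$, the solver is correct for all generic data if and only if the polytope has no obtuse dihedral angle.

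*AMS Subject Classification:* 65L80, 65L50, 90C05.

## 1 Introduction

A constrained minimization problem can be replaced by an initial value problem whose solution settles at a minimizer. Consider the problem

$$\text{Minimize } f(x) \text{ subject to } k(x)\ge 0 .$$

Schropp (1999) writes the constraints as $k_j(x)=y_j^2$. For feasible initial values, his equation (2.12) is the index 2 differential algebraic equation (DAE)

$$\dot x=-\nabla f(x)+Dk(x)^T\beta,\qquad \dot y_j=-2\beta_jy_j,\qquad 0=k_j(x)-y_j^2. \tag{1.1}$$

The slack variables create equilibria with negative multipliers, but these are unstable. Schropp (2000) shows that discretizations of the equivalent ordinary differential equation with a small constant step size inherit the decisive properties of the flow.

For efficiency, Section 4 of Schropp (1999) recommends implicit methods with large steps, and it uses the local error tolerance to balance efficiency against reliability. In one experiment there, the tolerance $10^{-4}$ can lead to a saddle, while $10^{-8}$ leads to a minimum. We ask how small the tolerance has to be in general, and what is then left of the efficiency.

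It is known that implicit methods with large steps damp unstable modes, and that error control may overlook this. See Lindberg (1974), Dahlquist et al. (1982) and Dieci and Estep (1991). This *superstability* is the mechanism behind our results.

On the optimization side, Armand and Orban (2012) describe numerical difficulties of squared slacks in SQP-methods. Ding and Wright (2025) compare second order optimality conditions before and after the transformation. Chen, Li and So (2024) show that mirror descent can stay arbitrarily long near spurious stationary points, and Ding and Toh (2025) study such points for the corresponding flow. We know of no earlier determination of the tolerance needed for (1.1), or of the point returned when the tolerance is too large.

Our objective is to determine both for generic linear programs of large scale. For these problems all equilibria are hyperbolic, and the exact flow finds the solution from every strictly feasible point. Every failure below is therefore caused by the discretization. Section 2 specifies the solvers and states the results, Section 3 contains the proofs, and Section 4 gives examples.

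## 2 The main results

Let $P=\{x\in\mathbb R^N\mid Ax\ge b\}$, $N\ge2$, be a polytope, and let $a_1^T,\dots,a_p^T$ be the rows of $A$. We assume that at every point of $P$ the active rows are linearly independent. For $L\ge1$ we consider the problem

$$\text{Minimize } c^Tx \text{ subject to } k(x):=Ax-Lb\ge0, \tag{2.1}$$

with initial values

$$x_0=L\xi,\qquad y_{0,j}=\sqrt{k_j(x_0)},\qquad\text{where } A\xi>b. \tag{2.2}$$

On the constraint manifold, (1.1) is an ordinary differential equation $\dot z=H(z)$ for $z=(x,y)$. Its multiplier is

$$\beta(y)=G^{-1}Ac,\qquad G:=AA^T+4\operatorname{diag}(y)^2 .$$

**The method.** Let $M=(m_{il})$ be an invertible $q\times q$ matrix with row sums $\omega_i$ and $\omega_q=1$. We assume that for every $\zeta>0$ the matrix $\mathrm{Id}+\zeta M$ is invertible, and that the last entry of $(\mathrm{Id}+\zeta M)^{-1}\mathbf 1$ has modulus less than one. The implicit Euler, Radau IIA and Lobatto IIIC methods qualify (see Hairer and Wanner (1991)).

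A *step* of size $h$ from $z$ is a solution $Z_i=(X_i,Y_i)$, $\beta^{(i)}$, $i=1,\dots,q$, of

$$X_i=x+h\sum_l m_{il}\,(-c+A^T\beta^{(l)}),\quad Y_{ij}=y_j-2h\sum_l m_{il}\beta^{(l)}_jY_{lj},\quad k_j(X_i)=Y_{ij}^2. \tag{2.3}$$

The new state is $Z_q$.

**The step size rule.** Fix $\alpha\in(0,\frac12)$. Given a tolerance $\tau$, we call a step

- *straight* if $|Z_i-z-\omega_ihH(z)|\le\tau$ for all $i$, in the Euclidean norm;
- *resolved* if $|Y_{ij}-y_j|\le\tau^\alpha(1+|y_j|)$ for all $i,j$.

A *run* with maximal step size $\bar h\in(0,\infty]$ is an infinite sequence of steps starting at (2.2). Its step sizes $h_n\le\bar h$ are integer powers of two, and it obeys two rules.

(S1) Every step is resolved.

(S2) If $n\ge1$, if $h\le\min(2h_{n-1},\bar h)$ is a power of two, and if a straight step of size $h$ from $z_n$ exists, then $h_n\ge h$.

Rule (S1) is an accuracy requirement. Rule (S2) says that the solver does not refuse a step which agrees with linear extrapolation up to $\tau$. Every embedded error estimate of such a step is $O(\tau)$.

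Subtracting $\omega_ih$ times the identity $a_j^T\dot x=2y_j\dot y_j$ from $k_j(X_i)-k_j(x)=Y_{ij}^2-y_j^2$ shows that a straight step satisfies

$$(Y_{ij}-y_j)^2\le\tau\,(|a_j|+2|y_j|). \tag{2.4}$$

Hence straight steps are resolved when $\tau$ is small.

The basic example is the *Euler solver*. It takes $M=(1)$ and $\bar h=\infty$. It tries twice the previous step size (initially $h=1$) and halves it until the implicit and explicit Euler steps differ by at most $\tau$. By (2.4) it satisfies (S1) and (S2) for small $\tau$. For other acceptance tests, (S1) is an assumption, which can be enforced by adding it to the test.

**Generic data.** For every set $I$ that occurs as the active set of a point of $P$, let

$$\beta^I:=(A_IA_I^T)^{-1}A_Ic,\qquad d^I:=-c+A_I^T\beta^I .$$

We extend $\beta^I$ by zero outside $I$. The vector $d^I$ is the projection of $-c$ onto $\ker A_I$.

We call $c$ *generic* if, for all active sets $I$, all $j\in I$ and all $h\in2^{\mathbb Z}$, we have $\beta^I_j\ne0$ and $\mathrm{Id}+2h\beta^I_jM$ is invertible. Then $d^I=0$ only at vertices, and there is a unique optimal vertex $v^*$ of $P$. The equilibria of (1.1) lie over the vertices and are hyperbolic. By Theorem 2.3 of Schropp (1999), the exact solution converges to one of them. Since $y_j(t)\neq0$, the limit has no negative multiplier, so $x(t)\to Lv^*$.

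The *greedy path* starts at $\xi^0=\xi$ with $I_0=\emptyset$. From $\xi^r$ it moves as far as possible in the direction $d^{I_r}$. It arrives at a point $\xi^{r+1}$ with active set $I_{r+1}$. This is the gradient projection method of Rosen (1960) without its rule for releasing constraints.

We call $(c,\xi)$ *generic* if $c$ is generic and every move adds exactly one constraint. The path then ends at a vertex $\xi^N$. Each move is piecewise an affine projection onto a smaller face, so generic pairs form an open set of full measure. We call the path *positive* if $\beta_j^{I_r}>0$ for all $r<N$ and $j\in I_r$.

**Theorem 2.1** *Let $(c,\xi)$ be generic. There are constants $\tau_0,h_1,C>0$, depending only on $A,b,c,\xi,M,\alpha$, such that every run with $\tau\le\tau_0$ and $\bar h\ge h_1$ has the following properties.*

*(a) If the greedy path is positive and $L\ge C\log(1/\tau)$, then $x_n\to L\xi^N$.*

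*(b) If $L\ge\exp(C\tau^{-2})$, then $x_n\to L\xi^N$, whether or not the path is positive. For the Euler solver, $L\ge C\tau^{-8}$ suffices.*

*(c) If $C\le L\le C^{-1}\log(1/\tau)$, then $x_n\to Lv^*$.*

Whether $\xi^N$ is optimal is a geometric question. We say that $P$ has an *obtuse dihedral angle* if $a_i^Ta_j>0$ for some two-element active set $\{i,j\}$.

**Lemma 2.2** *(a) If $P$ has no obtuse dihedral angle, then $\xi^N=v^*$ for all generic $(c,\xi)$.*

*(b) Otherwise $\xi^N\ne v^*$ on a nonempty open set of generic pairs.*

*(c) If two edges of $P$ meet at an obtuse angle, then on a nonempty open set of generic pairs the greedy path is positive and $\xi^N\ne v^*$.*

By a theorem of Coxeter (1934), a polytope without obtuse dihedral angles is an orthogonal product of simplices. On every other polytope satisfying our assumptions, a fixed small tolerance therefore gives wrong answers at large scale. Tightening the tolerance has the following cost.

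**Corollary 2.3** *Let $(c,\xi)$ be generic, with a positive greedy path and $\xi^N\ne v^*$. There is a constant $C$ such that the following holds for large $L$.*

*(a) A run with $\tau\le\tau_0$ that converges to $Lv^*$ needs at least $L/C$ steps to halve its initial distance from $Lv^*$. If $\bar h\ge h_1$, it needs at least $e^{L/C}$ steps.*

*(b) Apply the SQP-method to the slack formulation, with the identity as Hessian approximation and a sufficiently small constant step length independent of $L$. It converges to $Lv^*$ and is within distance one after at most $CL$ steps.*

On these problems, no choice of $\tau\le\tau_0$ and $\bar h$ gives a correct solver that beats this explicit method by more than a constant factor.

For the Euler solver we can locate the critical tolerance. For a vertex $v$ with active set $I$, put

$$\mu^v(\sigma):=A_I^{-T}(v-\xi+\sigma c),\qquad D_v:=2\sup_{\sigma\ge0}\min_{j\in I}\mu_j^v(\sigma),\qquad s^*:=\max_{v\ne v^*}D_v .$$

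The number $D_v$ measures how deeply the ray $\xi-\sigma c$ enters the outer normal cone attached at $v$. Since $\mu^v$ has slope $\beta^I$, we have $D_{v^*}=\infty$ and $s^*<\infty$.

**Theorem 2.4** *Let $c$ be generic, and let $s>0$ differ from the finitely many numbers $D_v$. Let $v$ be the vertex for which $2\min_j\mu^v_j(\sigma)$ first reaches $s$ as $\sigma$ increases from zero. If $\tau=\tau(L)$ satisfies $L^{-1}\log(1/\tau)\to s$, then the Euler solver converges to $Lv$ for all large $L$. Moreover, $v=v^*$ if and only if $s>s^*$.*

## 3 Proof of the main results

We write $C$ for large and $\kappa$ for small positive constants that do not depend on $L$, $\tau$ or the run. Throughout, $L$ is large, $\tau$ is small and $\eta:=\tau^\alpha$. We put $t_n=h_0+\dots+h_{n-1}$. The *weight* of a sequence of steps is $S:=\sum\min(h_n,1)$.

**Lemma 3.1** *Suppose $|k_j(x)-y_j^2|\le1$ for all $j$. Then, for all $g\in\mathbb R^p$ and all active sets $I$,*

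$$|G^{-1}g|\le C\max_j\frac{|g_j|}{1+y_j^2}, \tag{3.1}$$

$$|\beta(y)-\beta^I|\le C\Big(\max_{j\in I}y_j^2+|d^I|\max_{j\notin I}y_j^{-2}\Big). \tag{3.2}$$

*If $m\notin I$ and $J=I\cup\{m\}$ is an active set, there is a constant $\pi>0$ with $a_m^Td^I=-\pi\beta^J_m$ and*

$$a_m^T(-c+A^T\beta(y))=\frac{4y_m^2}{\pi+4y_m^2}\,a_m^Td^I+O\Big(\max_{j\in I}y_j^2+\max_{j\notin J}y_j^{-2}\Big). \tag{3.3}$$

*Proof:* For large $L$, compactness of $P$ shows that the rows $a_j$ with $y_j^2<1$ are active at a common point of $P$. They are therefore independent. With $w_j=y_j^2/(1+y_j^2)$, dividing row $j$ of $G$ by $1+y_j^2$ gives the matrix

$$W(w)=\operatorname{diag}(1-w)AA^T+4\operatorname{diag}(w).$$

The set of $w\in[0,1]^p$ for which $\{a_j\mid w_j<\frac12\}$ is independent is compact. On this set $W$ is invertible. Indeed, a row with $w_j=1$ forces entry $j$ of a kernel vector to vanish, and the remaining block is positive definite after scaling its rows. This proves (3.1). Estimate (3.2) follows from

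$$G(\beta(y)-\beta^I)=-Ad^I-4\operatorname{diag}(y)^2\beta^I .$$

Let $a$ be the projection of $a_m$ onto $\ker A_I$, and let $\pi=|a|^2$. Then $d^J-d^I=\beta^J_ma$, which gives $a_m^Td^I=-\pi\beta_m^J$. Put $\vartheta=\pi/(\pi+4y_m^2)$ and $\tilde\beta=(1-\vartheta)\beta^I+\vartheta\beta^J$. Entry $j$ of $Ac-G\tilde\beta$ is zero for $j=m$, is $O(y_j^2)$ for $j\in I$, and is bounded otherwise. Now (3.1) yields (3.3). ∎

Next we rewrite the stage equations. Let

$$\Delta_{ij}=Y_{ij}-y_j,\qquad \Delta_j=\max_i|\Delta_{ij}|,\qquad \bar\beta_j=\max_i|\beta_j^{(i)}|.$$

The constraints in (2.3) read $a_j^T(X_i-x)=2y_j\Delta_{ij}+\Delta_{ij}^2$. We apply $(hM)^{-1}$ and use the other two equations of (2.3). The constraints are then equivalent to

$$G\beta^{(i)}=Ac+r^{(i)},\qquad r_j^{(i)}=-4y_j\beta_j^{(i)}\Delta_{ij}+h^{-1}\sum_l(M^{-1})_{il}\Delta_{lj}^2. \tag{3.4}$$

Since $\Delta_j\le Ch\bar\beta_j(|y_j|+\Delta_j)$, we have

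$$|r_j^{(i)}|\le C\bar\beta_j\Delta_j(|y_j|+\Delta_j). \tag{3.5}$$

For a resolved step, the right side is at most $C\eta\bar\beta_j(1+y_j^2)$. By (3.1), and because $A$ is injective, every resolved step thus satisfies

$$|\beta^{(i)}-\beta(y)|\le C\eta,\qquad X_q=x+h\big(-c+A^T\beta(y)+O(\eta)\big), \tag{3.6}$$

$$|k_j(X_i)-k_j(x)|\le C\eta\,(1+k_j(x)),\qquad |X_i-x|\le C\min(h,\eta L). \tag{3.7}$$

Put $T_j=\mathrm{Id}+2hM\operatorname{diag}(\beta_j^{(1)},\dots,\beta_j^{(q)})$. If $T_j$ is invertible, the step multiplies $y_j$ by the last entry $\rho_j$ of $T_j^{-1}\mathbf 1$. For bounded multipliers and small $h$,

$$\rho_j=1-2h\sum_lm_{ql}\beta_j^{(l)}+O(h^2). \tag{3.8}$$

**Lemma 3.2** *There are $\delta_0>0$ and a power of two $h_1\ge1$ with the following property. Let $I$ be an active set, $j\in I$, $h\in2^{\mathbb Z}$, and $|\beta_j^{(l)}-\beta_j^I|\le\delta_0$ for all $l$. Then $\|T_j^{-1}\|\le C$, and*

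$$|\rho_j|\le e^{C\min(h,1)},\qquad |\rho_j|\le\tfrac12\ \text{ if } h\ge h_1,\qquad |\rho_j|\le e^{-\kappa\min(h,1)}\ \text{ if }\beta_j^I>0 .$$

*Proof:* For small $h$, use (3.8) and $\omega_q=1$. For large $h$ we have $T_j^{-1}=O(1/h)$, because $M$ is invertible and $\beta_j^I\ne0$. Only finitely many powers of two remain. For these, the claims follow by continuity from the genericity of $c$ and the assumption on $M$. ∎

Let $\delta>0$ be a small constant. It is fixed before $\tau_0$ and before the lower bound on $L$. We say that a state is *in regime $I$* if

$$k_j\le\delta\ \text{ for } j\in I,\qquad k_j\ge1/\delta\ \text{ for } j\notin I .$$

By (3.2) and (3.6), Lemma 3.2 applies to every resolved step from such a state, and the step moves $x$ with velocity $d^I+O(\delta)$.

**Lemma 3.3** *There is $\kappa_0\in(0,1)$ with the following property, where $\epsilon:=\kappa_0\tau$. Suppose that a state in regime $I$ satisfies*

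$$|y_j|\le\epsilon\ \text{ for } j\in I,\qquad |d^I|\le\epsilon|y_j|\ \text{ for } j\notin I. \tag{3.9}$$

*Then it admits a straight step of every size $h\in2^{\mathbb Z}$ with $h\le h_1$. Moreover, every run has infinite weight.*

*Proof:* Put $\nu=|d^I|+\epsilon^2$. Since $|d^I|$ is zero or a positive constant, we have $\nu/y_j^2\le C\epsilon^2$ and $\nu/|y_j|\le2\epsilon$ for $j\notin I$. Consider the box of stage multipliers

$$|\beta_j^{(i)}-\beta_j^I|\le C_1\epsilon^2\quad(j\in I),\qquad |\beta_j^{(i)}|\le C_1\nu/y_j^2\quad(j\notin I).$$

Given a point of this box, solve the linear equations for $Y$ in (2.3), compute $r^{(i)}$, and define new multipliers as $G^{-1}(Ac+r^{(i)})$. This map is continuous.

For $j\in I$, Lemma 3.2 gives $|Y_{ij}|\le C\epsilon$, so $|r_j^{(i)}|\le C\epsilon^2$. For $j\notin I$ and small $\delta$, we have $\Delta_j\le C\bar\beta_j|y_j|$, so $|r_j^{(i)}|\le CC_1^2\nu^2\delta\le\nu$. By (3.1) and (3.2), the new multipliers are within $C\epsilon^2$ of $\beta^I$. For $j\notin I$, row $j$ of (3.4) then bounds them by $C\nu/y_j^2$. These constants do not depend on $C_1$.

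For large $C_1$ the box is thus mapped into itself, and Brouwer's theorem yields a step. The same estimates with $r=0$ show that $\beta(y)$ lies in the box. Hence $|Z_i-z-\omega_ihH(z)|\le C\epsilon$, which is at most $\tau$ for small $\kappa_0$.

Finally, fix $L$ and let $h\to0$. At any state, the same map sends the unit ball around $\beta(y)$ into an $O(h)$-neighbourhood of $\beta(y)$. This gives a step with $Z_i-z-\omega_ihH(z)=O(h^2)$, uniformly on the compact constraint manifold. So all sufficiently small step sizes admit straight steps. By (S2), the step sizes of a run are bounded away from zero. ∎

The last argument also shows that the Euler solver is well defined. The next lemma shows that a small slack stays small even if its multiplier is negative.

**Lemma 3.4** *There is a constant $E\ge1$ with the following property. Let $\bar h\ge h_1$ and $\theta\ge2$. Let $z_n$ be in regime $I$, and suppose that its slacks with $j\in I$ satisfy*

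$$|y_j|\le\theta\tau\ \text{ if }\beta^I_j>0,\qquad |y_j|\le\theta^{-E}\tau\ \text{ if }\beta_j^I<0 .$$

*Suppose that $z_n,\dots,z_{n'-1}$ satisfy $k_j\ge1/\delta$ and $|d^I|\le\epsilon|y_j|$ for $j\notin I$. Let $S$ be the weight of the steps from $z_n$ to $z_{n'}$. Then $z_{n'}$ satisfies*

$$k_j\le\delta,\qquad |y_j|\le\theta^Ee^{-\kappa S}\qquad (j\in I).$$

*If $I$ belongs to a vertex $v$, the conditions for $j\notin I$ hold automatically, and the run converges to $Lv$.*

*Proof:* We argue by induction over the steps, so that Lemma 3.2 is available. Slacks with positive multiplier decrease monotonically, by a total factor of at least $e^{\kappa S}$. After an initial stretch of weight at most $C\log\theta$, they are at most $\epsilon$. During this stretch the other slacks in $I$ stay below $\theta^{C-E}\tau$.

From then on, as long as (3.9) holds, Lemma 3.3 and (S2) give $h_i\ge\min(2h_{i-1},h_1)$. The steps smaller than $h_1$ therefore have total size at most $h_1$. Each of the other steps at least halves every slack in $I$. An additional weight $S'$ thus multiplies these slacks by at most $C2^{-S'}$.

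Choose $E$ so large that $C\theta^{C-E}\le\kappa_0$ for all $\theta\ge2$. Then (3.9) persists, and the estimates follow after enlarging $E$. At a vertex we have $d^I=0$ and $k_j\ge\kappa L$ for $j\notin I$, and the weight tends to infinity. ∎

*Proof of Theorem 2.1 (a), (b):* Put $I_{-1}=\emptyset$. We show by induction on $r$ that the run reaches a state in regime $I_r$ with

$$|x/L-\xi^r|\le C_r\delta,\qquad |y_j|\le\tau^{E+1}\ \text{ for } j\in I_{r-1}, \tag{3.10}$$

where $C_r$ does not depend on $\delta$. This is clear for $r=0$. By Lemma 3.1, the constraint added last always has a positive multiplier. So (3.10) supplies the initial bounds of Lemma 3.4 with $\theta=1/\tau$. For $r=N$, that lemma completes the proof.

Let $r<N$, $I=I_r$ and $I_{r+1}=I\cup\{m\}$. Then $a_m^Td^I<0$.

*First phase: $k_m\ge1/\delta$.* While the run stays in regime $I$, its velocity is $d^I+O(\delta)$. Hence $k_m$ decreases from a value of order $L$, at a rate between two positive constants. The point $x/L$ stays within $O(\delta)$ of the segment $[\xi^r,\xi^{r+1}]$. In particular, $k_j\ge\kappa L$ for $j\notin I_{r+1}$. We claim that $k_j\le\delta$ for $j\in I$ throughout the phase, and that at its end

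$$|y_j|\le\tau^{E+2}\quad\text{for } j\in I. \tag{3.11}$$

In case (a), all these slacks decrease by Lemma 3.2. The phase lasts at least $\kappa L$, and (3.7) for $j=m$ gives $h_n\le C\eta L$. Its weight is therefore at least $\kappa\min(L,1/\eta)$. Under the hypotheses of (a), this exceeds any prescribed multiple of $\log(1/\tau)$. This proves (3.11).

In case (b), Lemma 3.4 applies until $k_m$ first falls below $K:=C\tau^{-2}$. By (3.7), a step decreases $\log k_m$ by at most $C\min(h,1)$. The weight accumulated by then is thus at least $\kappa\log(\kappa L/K)$. The rest of the phase lasts at most $CK$, so it multiplies the slacks in $I$ by at most $e^{CK}$. If $\log L\ge C\tau^{-2}$ with $C$ large, (3.11) holds throughout this last part.

For the Euler solver, (2.4) and (3.7) show that a step decreases even $k_m^{1/4}$ by at most $C\min(h,1)$. The weight is then at least $\kappa L^{1/4}-CK^{1/4}$, and $L\ge C\tau^{-8}$ suffices.

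*Second phase: $\delta<k_m<1/\delta$.* As long as $|y_j|\le\tau$ for $j\in I$, formulas (3.3) and (3.6) show that a step decreases $k_m$ by at least $\kappa\delta h$. So the phase lasts at most $C\delta^{-2}$, and (3.7) gives $h\le C\eta\delta^{-2}$. By (3.8), the slacks in $I$ grow by at most the factor $\exp(C\delta^{-2})\le1/\tau$. They therefore stay below $\tau^{E+1}$. The point $x/L$ moves by at most $C\delta^{-2}/L\le\delta$. This establishes (3.10) for $r+1$. ∎

For very small tolerances we need a description of short steps. Let $\mu(\sigma)\ge0$ be the multiplier of the Euclidean projection $\bar x$ of $\xi-\sigma c$ onto $P$, so that

$$\bar x=\xi-\sigma c+A^T\mu(\sigma),\qquad \mu(\sigma)^T(A\bar x-b)=0 .$$

It is unique and continuous in $\sigma$ by linear independence. If $\bar x$ is a vertex $v$, then $\mu(\sigma)$ agrees with $\mu^v(\sigma)$ on the active set of $v$.

The next lemma rests on a discrete form of the integration identity for Hessian gradient flows of Alvarez, Bolte and Brahic (2004). Similar logarithmic limits of exact flows appear in Berthier (2023) and in Pesme and Flammarion (2023).

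**Lemma 3.5** *Consider a finite sequence starting at (2.2) with $|k_j(x_n)-y_{n,j}^2|\le1$, $|\beta_n|\le C$, $h_n\le h_*$ and*

$$x_{n+1}=x_n+h_n(-c+A^T\beta_n),\qquad y_{n+1,j}=\big(1-2h_n\beta_{n,j}+O(h_n^2)\big)y_{n,j}.$$

*Fix $\Sigma>0$, and put $\hat\mu_{n,j}=(2L)^{-1}\max(0,-\log y_{n,j})$. As $h_*\to0$ and $L\to\infty$, we have $\hat\mu_n-\mu(t_n/L)\to0$, uniformly for $t_n\le\Sigma L$.*

*Proof:* Let $B_n=\sum_{i<n}h_i\beta_i$. Then

$$x_n=L\xi-t_nc+A^TB_n,\qquad \log y_{n,j}=\log y_{0,j}-2B_{n,j}+O(h_*t_n).$$

Since $y_{n,j}\le C\sqrt L$, the vector $\hat\mu_n$ is bounded and

$$x_n/L=\xi-(t_n/L)c+A^T\hat\mu_n+O(h_*+L^{-1}\log L).$$

Also, $\hat\mu_{n,j}>0$ implies $|k_j(x_n)|\le2$. Every limit point of $(t_n/L,\,x_n/L,\,\hat\mu_n)$ thus satisfies the optimality conditions of the projection. Uniqueness and continuity of $\mu$ give the claim. ∎

By (3.6) and (3.8), the lemma applies to a run up to its first step with $h>1/L$. We call such a step *long*.

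**Lemma 3.6** *Let $\eta\le L^{-4}$. At the start of a long step of a run, there is a vertex with active set $I$ such that $|y_j|\le CL\eta$ for all $j\in I$. For the Euler solver, also $|y_j|\le CL^2\tau$ for $j\in I$.*

*Proof:* Inverting $M$ in (2.3) and using (S1) and (3.7) gives

$$|\beta_j^{(i)}Y_{ij}|\le CL\eta\,(1+|y_j|),\qquad |-c+A^T\beta^{(i)}|\le CL^2\eta .$$

The set $I=\{j\mid |y_j|\le1/L\}$ is an active set. For $j\notin I$ we have $|Y_{ij}|\ge|y_j|/2$, so $\beta_j^{(i)}=O(L^{-2})$. Hence $c=A_I^T\beta_I^{(i)}+O(L^{-2})$. By genericity, $I$ belongs to a vertex and $\beta^{(i)}=\beta^I+O(L^{-2})$. The first displayed estimate and (S1) now give $|y_j|\le CL\eta$ for $j\in I$.

For the Euler solver, let $j\in I$ with $y_j\neq0$, and put $\lambda=\beta_j(y)$ and $\lambda'=\beta_j^{(1)}$. Both are bounded away from zero, and $|\lambda-\lambda'|\le C\eta$ by (3.6). Straightness yields

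$$\tau\ge|y_j|\left|\frac{2h(\lambda-\lambda')+4h^2\lambda\lambda'}{1+2h\lambda'}\right|\ge\kappa|y_j|\frac{h^2}{1+h}\ge\kappa|y_j|L^{-2}. \qquad ∎$$

*Proof of Theorem 2.1 (c):* Let $I^*$ be the active set of $v^*$. Choose $\Sigma$ with $\mu_j(\Sigma)\ge1$ for all $j\in I^*$. The hypothesis gives $\eta\le e^{-\alpha CL}$, and we take $C$ so large that

$$\alpha C>1+2\max_{0\le\sigma\le\Sigma}|\mu(\sigma)|.$$

If the first long step started at a time $t\le\Sigma L$, Lemmas 3.5 and 3.6 would contradict each other. Lemma 3.5 therefore shows that the run enters regime $I^*$. There all multipliers are positive, so Lemma 3.4 with $\theta=1/\tau$ gives $x_n\to Lv^*$. ∎

*Proof of Lemma 2.2:* (a) The matrices $A_IA_I^T$ are positive definite with nonpositive off-diagonal entries. Their inverses are therefore entrywise nonnegative. When the path passes from $I$ to $J=I\cup\{m\}$, we have $\beta_m^J>0$ and

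$$\beta_I^J=\beta^I-(A_IA_I^T)^{-1}A_Ia_m\,\beta_m^J\ge\beta^I .$$

All final multipliers are thus positive, so $\xi^N$ is optimal. This is the monotonicity argument of Chandrasekaran (1970).

(b) Let $\{1,2\}$ be an active set with $a_1^Ta_2>0$. Take $c=a_2-\gamma a_1$ with small $\gamma>0$. Then $a_1^Tc>0$, and $a_2^Td^{\{1\}}<0$ by Lemma 3.1. Start at a point with active set $\{1,2\}$, move slightly along $-d^{\{1\}}$, and then move slightly along $c$. This gives an interior point $\xi$ whose greedy path first meets constraint 1 and then constraint 2. Every vertex with active set $I\supset\{1,2\}$ has $\beta_1^I=-\gamma<0$. The order of the constraints and this sign persist for nearby pairs, among which the generic ones are open and dense.

(c) Let $\{1,\dots,N\}$ be the active set of the vertex in question. Its edge directions $e_1,\dots,e_N$ form the basis dual to $a_1,\dots,a_N$. We may assume $e_1^Te_N<0$. For small $\gamma>0$ put

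$$c=e_N+\sum_{j<N}\gamma^ja_j,\qquad I_r=\{1,\dots,r\}.$$

For $j\le r<N$ we have $\beta_j^{I_r}=\gamma^j+O(\gamma^{r+1})>0$. At the vertex,

$$\beta_N^{I_N}=|e_N|^2>0,\qquad \beta_1^{I_N}=\gamma+e_1^Te_N<0 .$$

By Lemma 3.1, $a_r^Td^{I_{r-1}}<0$ for every $r$. We can therefore construct a greedy path backwards from the vertex, by successive short moves along $-d^{I_{N-1}},\dots,-d^{I_0}$. This path is positive and its endpoint is not optimal. Both properties persist for nearby pairs. ∎

*Proof of Corollary 2.3:* (a) By (3.7), a step moves $x$ by at most $C\min(\bar h,\tau^\alpha L)$. If $\bar h<h_1$, at least $\kappa L$ steps are needed. If $\bar h\ge h_1$, Theorem 2.1(a) forces $\tau<e^{-L/C}$, and at least $\kappa\tau^{-\alpha}$ steps are needed.

(b) Put $u_j=k_j(x)-y_j^2$. The SQP-iteration with step length $h$ reads

$$x_+=x+h(-c+A^T\beta),\qquad y_{+,j}=(1-2h\beta_j)y_j,\qquad G\beta=Ac-u .$$

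It gives $u_{+,j}=(1-h)u_j-4h^2\beta_j^2y_j^2$. While $|u|\le1$, estimate (3.1) and row $j$ of the linear system show that $|\beta_j|\le C/(1+y_j^2)$. By induction, $|u|\le Ch\le1$ at all steps.

Lemma 3.5 now applies, with $\Sigma$ as in the proof of Theorem 2.1(c). After $\lfloor\Sigma L/h\rfloor$ steps, we have $y_j\le e^{-L}$ for $j\in I^*$. Hence $|x-Lv^*|\le Ch\le1$. From then on, (3.1) and (3.2) give $\beta=\beta^{I^*}+O(h)$. So $y_j$ and $u_j$ tend to zero for $j\in I^*$, and $x$ tends to $Lv^*$. ∎

*Proof of Theorem 2.4:* Let $\sigma_1$ be the first time at which $2\min_j\mu_j^v=s$ for some vertex $v$. This vertex is the projection of $\xi-\sigma_1c$, so it is unique and $\sigma_1>0$. Let $I$ be its active set.

Since $D_v\ne s$, the minimum exceeds $s/2$ at some later time. The components with $\beta_j^I<0$ decrease in $\sigma$. Hence there is $g>0$ with

$$2\mu_j^v(\sigma)\ge s+2g\qquad\text{for }\sigma\le\sigma_1\text{ and }\beta_j^I<0 .$$

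Choose $\sigma_0\in(0,\sigma_1)$ so close to $\sigma_1$ that

$$2\mu_j^v(\sigma_0)>\max\big(0,\ s-g/(2E)\big)\qquad\text{for all } j\in I.$$

Suppose that the first long step starts at a time $t\le\sigma_0L$. By Lemmas 3.5 and 3.6, some vertex $v'$ then satisfies $2\min_j\mu_j^{v'}(t/L)\ge s-o(1)$. For large $L$ this contradicts the definition of $\sigma_1$.

So Lemma 3.5 applies to the last state with $t_n\le\sigma_0L$, and $t_n/L\to\sigma_0$. This state is in regime $I$. Its slacks satisfy $|y_j|\le\tau e^{gL/E}$ for all $j\in I$, and $|y_j|\le\tau e^{-gL}$ if $\beta_j^I<0$. Lemma 3.4 with $\theta=e^{gL/E}$ gives $x_n\to Lv$.

If $s>s^*$, then necessarily $v=v^*$. Now let $s<s^*$. Some nonoptimal vertex reaches the level $s$. It does so before $v^*$, because the projection of $\xi-\sigma c$ stays at $v^*$ once it has arrived there. Hence $v\ne v^*$. ∎

## 4 Applications

Our first example is the problem

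$$\text{Minimize } 9x_1+6x_2\ \text{ subject to }\ 0\le x_1,x_2\le4L,\quad x_1+x_2\ge L, \tag{4.1}$$

started at $(3L,L)$. Its solution is $(0,L)$. No multiplier $\beta^I_j$ vanishes, and the negative ones are $-3$, $-6$ and $-9$. The cost vector is thus generic for the implicit Euler method.

The greedy path runs from $(3,1)$ through $(\frac32,0)$ to $v=(1,0)$. Here

$$\mu^v(\sigma)=(9\sigma-2,\ 1-3\sigma),\qquad D_v=\tfrac12 .$$

The other nonoptimal vertices have negative depth, so $s^*=\frac12$. By Theorem 2.4, the critical tolerance corresponds asymptotically to

$$\frac{L}{2\log10}\approx0.217\,L$$

decimal digits. With $\tau=e^{-sL}$, $0<s<\frac12$, and large $L$, the Euler solver returns the value $9L$ instead of $6L$. Extrapolating the formula would exhaust the tolerance $10^{-8}$ near $L=37$, although the theorem makes no claim about a specific value of $L$.

The effect also occurs without large numbers in the data. Let $P$ be the pentagon of (4.1) at scale one. For an integer $L$, minimize $c^Tx^{(1)}$ subject to $x^{(1)}\in P$ and $x^{(i)}=x^{(1)}$ for $i=2,\dots,L$. Call the slack variables $\tilde y$. Summing the equations for the $x^{(i)}$ removes the multipliers of the equality constraints. The substitution $x=Lx^{(1)}$, $y=\sqrt L\,\tilde y$ then turns the Euler solver with tolerance $\tau$ into the Euler solver for (4.1) with tolerance $\sqrt L\,\tau$. The variables of this problem lie in $[0,4]$ and its coefficients are fixed integers, yet the critical number of digits grows linearly with the dimension.

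Our second example is the regular $m$-gon, $m\ge5$, inscribed in the unit circle. In the plane every generic greedy path is positive, and it ends at an endpoint of the first edge that it meets. It can end at $v^*$ only if that edge contains $v^*$. The corresponding initial points lie in a strip of width at most $4\sin(\pi/m)$. Their share of the area is therefore at most

$$\frac{8}{m\cos(\pi/m)}\le\frac{10}{m}.$$

For generic $c$ and almost every other initial point, Theorem 2.1(a) gives a wrong vertex for all small $\tau$ and all $L\ge C\log(1/\tau)$. On a product of $N/2$ regular $20$-gons the greedy path acts on each factor separately. The limit in Theorem 2.1(b) is then optimal for at most the fraction $2^{-N/2}$ of the initial points.

The results concern exact solutions of the Runge–Kutta equations for the index 2 formulation, with the constraints scaled as given. They do not cover the variable order multistep code or the index 1 formulation used in Schropp's experiments. Nor do they cover a rule that shortens the step whenever a multiplier is negative, since such a rule violates (S2). Within the class (S1), (S2), Corollary 2.3 shows that a correct solver must either give up large steps or take exponentially many steps on the problems considered there.

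## References

Alvarez, F., Bolte, J., Brahic, O. (2004): Hessian Riemannian gradient flows in convex programming, *SIAM J. Control Optim.* **43**, 477–501.

Armand, P., Orban, D. (2012): The squared slacks transformation in nonlinear programming, *SQU Journal for Science* **17**, 22–29.

Berthier, R. (2023): Incremental learning in diagonal linear networks, *J. Mach. Learn. Res.* **24**.

Chandrasekaran, R. (1970): A special case of the complementary pivot problem, *Opsearch* **7**, 263–268.

Chen, H., Li, J., So, A.M.-C. (2024): Spurious stationarity and hardness results for mirror descent, arXiv:2404.08073.

Coxeter, H.S.M. (1934): Discrete groups generated by reflections, *Ann. of Math.* **35**, 588–621.

Dahlquist, G., Edsberg, L., Sköllermo, G., Söderlind, G. (1982): Are the numerical methods and software satisfactory for chemical kinetics?, *Lecture Notes in Math.* **968**, 149–164.

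Dieci, L., Estep, D. (1991): Some stability aspects of schemes for the adaptive integration of stiff initial value problems, *SIAM J. Sci. Stat. Comput.* **12**, 1284–1303.

Ding, K., Toh, K.-C. (2025): On exploration of an interior mirror descent flow for stochastic nonconvex constrained problem, arXiv:2507.15264.

Ding, L., Wright, S.J. (2025): On squared-variable formulations, *SIAM J. Optim.* **35**; arXiv:2310.01784.

Hairer, E., Wanner, G. (1991): *Solving Ordinary Differential Equations II*, Springer.

Lindberg, B. (1974): On a dangerous property of methods for stiff differential equations, *BIT* **14**, 430–436.

Pesme, S., Flammarion, N. (2023): Saddle-to-saddle dynamics in diagonal linear networks, *Advances in Neural Information Processing Systems* **36**.

Rosen, J.B. (1960): The gradient projection method for nonlinear programming, Part I: Linear constraints, *J. Soc. Indust. Appl. Math.* **8**, 181–217.

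Schropp, J. (1999): A dynamical systems approach to constrained minimization, *Konstanzer Schriften in Mathematik und Informatik* **89**.

Schropp, J. (2000): One-step and multistep procedures for constrained minimization problems, *IMA J. Numer. Anal.* **20**, 135–152.
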